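\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,enumitem,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\lvl}[1]{\textsf{\footnotesize[#1]}}

\title{What Paid Triangles Reveal about Individual Claims:\\
Blind Decompounding and the Empty-Cell Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A paid triangle records neither the number of claims nor their sizes. We
show that it determines the laws of both, and we find the optimal rate at
which it reveals the claim-size law. The setting is the compound
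frequency--severity hierarchy with free accident-year levels and
unspecified laws for the severity, the row frailty and the cell shock.
Two development years of unequal weight identify the severity law, the
shock law and the law of the realised levels. Under moment conditions,
three years suffice even when severities and shocks change with
development, provided the levels are heterogeneous. An explicit estimator,
which iterates a map between two empirical Laplace transforms, recovers
the severity distribution on bounded intervals and the mean claim count at
the parametric rate, although the law of the counts is unknown. As the
claim volume grows, the effective sample size is the expected number of
empty cells. Up to logarithmic factors, the estimator attains the inverse
square root of that number under stated regularity conditions, and no
procedure does better even if it is given every cell intensity.
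Heterogeneity therefore helps: a Gamma frailty turns an exponential cost
of volume into a polynomial one.
\end{abstract}

\section{Introduction}\label{sec:intro}

The distribution of an outstanding reserve depends on how many claims are
still to be paid, on how large they are, and on how much their intensity
varies between accident years and between cells. A paid triangle shows
only the combined effect. The usual ways of separating the components are
to add a count triangle or to assume parametric laws. We ask how much can
be separated with neither.

\citet{VanOirbeek2026} studies a hierarchy with a Gamma row frailty, a
Gamma cell shock and Gamma severities. He identifies its parameters from
three moments when the cell means are known. He then shows that free
accident-year levels send the likelihood estimate of the row dispersion to
infinity and bias the usual second-moment fit; see also
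\citet{VanOirbeekVerdonck2026}. His information map assigns the split
between frequency and severity to the count triangle. It leaves open
whether amounts recover that split under free levels, and how precisely.
We answer both questions without any Gamma assumption, for the whole
severity law and for all estimators.

The answer starts from a formula. Take two columns with Laplace transforms
$\phi_1,\phi_2$ and with means in the ratio $\rho<1$. Let $p$ be the
probability that a cell of the lighter column is empty, and put
\begin{equation}\label{eq:K}
T=\phi_2\circ\phi_1^{-1},\qquad
K(z)=\lim_{k\to\infty}\rho^{-k}\bigl(1-T^{k}(z)\bigr),
\end{equation}
where $T^k$ is the $k$th iterate. Whatever the levels, frailties and
shocks, the claim count $N_2$ of the lighter column and the claim size $Y$
satisfy
\begin{equation}\label{eq:inversion}
\E N_2=K(p),\qquad \E e^{-sY}=1-\frac{K(\phi_2(s))}{K(p)}.
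\end{equation}
For Poisson counts $K(z)=-\log z$, and \eqref{eq:inversion} is classical
decompounding. In general the two columns supply the function that
replaces the logarithm. We call this \emph{blind} decompounding, because
the law of the counts is not given. The main work is to show that the
infinite iteration is stable under sampling error, and that it loses only
logarithmic factors against the best possible procedure.

We adapt three labels from \citet{VanOirbeek2026}:
\begin{description}[leftmargin=1.2cm,labelwidth=0.8cm,itemsep=1pt]
\item[\lvl{P}] the law of the paid amounts determines the quantity;
\item[\lvl{F}] some estimator, not necessarily maximum likelihood,
  recovers it with one unknown level per accident year;
\item[\lvl{N}] the precision attainable at a given size and claim volume.
\end{description}

\subsection{Contributions}

\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=4pt]
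\item \emph{Identification of every layer.} Two columns of unequal weight
identify the hierarchy under finite means (Theorem~\ref{thm:two}). This
step combines known ideas. One is the argument of \citet{ElbersRidder1982}
for mixed proportional hazards, which \citet{Abbring2012} carried over to
Laplace transforms. The other is that of \citet{Kotlarski1967}, and the
limit \eqref{eq:K} is the linearising function of \citet{Koenigs1884}.
Theorem~\ref{thm:three} lets every column have its own severity and shock
laws. It uses three measurements of one latent variable, as
\citet{HuSchennach2008} do, with moment conditions in place of their
operator assumptions.

\item \emph{Recovery under free levels.} The empirical version of
\eqref{eq:inversion} satisfies a finite-sample risk bound
(Theorem~\ref{thm:upper}), which gives the parametric rate at fixed volume
(Corollary~\ref{cor:fixed}). Earlier decompounding results take the count
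to be Poisson \citep{BuchmannGrubel2003,Coca2018} or to have another known
law \citep{BogstedPitts2010,BelomestnyEtAl2024}. \citet{Belomestny2011}
estimates L\'evy densities under an unknown common time change, which
corresponds to a row frailty without a cell shock. We know of no earlier
rate with both mixing layers unknown. The passage from a power series to a
distribution function follows \citet{BuchmannGrubel2003}; estimating the
series itself is the new step.

\item \emph{The empty-cell boundary.} Let $E_0$ be the expected number of
empty observed cells. Up to logarithms, no estimator learns the severity
law faster than $(1+E_0)^{-1/2}$ in the worst case, on any triangle
(Theorem~\ref{thm:lower}). The blind estimator attains this rate
(Corollary~\ref{cor:minimax}). \citet{Duval2014} showed that a compound
Poisson law ceases to be estimable when the volume per observation grows
fast enough. The present result gives the exact exponent on the way to
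that regime, and shows how heterogeneity changes it.
\end{enumerate}

Section~\ref{sec:model} defines the hierarchy.
Sections~\ref{sec:population}, \ref{sec:free} and~\ref{sec:precision}
treat \lvl{P}, \lvl{F} and \lvl{N} in turn, and
Section~\ref{sec:implications} draws the consequences for reserving.

\section{A Nonparametric Representation of Paid Triangles}\label{sec:model}

\begin{definition}[Compound hierarchy]\label{def:model}
For accident years $i=1,\dots,I$ and development years $j=1,\dots,J$,
\[
N_{ij}\mid\lambda_i,\varepsilon_{ij}\sim
\mathrm{Poisson}(\lambda_i\varepsilon_{ij}w_j),\qquad
X_{ij}=\sum_{k=1}^{N_{ij}}Y_{ijk},
\]
with conditionally independent counts. The weights $w_j>0$ sum to one. The
levels $\lambda_i>0$ are independent with finite means. The shocks
$\varepsilon_{ij}$ are i.i.d.\ with a law $H$ on $(0,\infty)$ of mean one,
and are independent of the levels. The severities are i.i.d.\ with a law
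$G$ on $(0,\infty)$ of finite mean $\bar Y$, and are independent of
everything else. The data are the amounts $X_{ij}$ with $i+j\le I+1$.
\end{definition}

Arbitrary constants $\lambda_i$ are allowed; this is the case of
\emph{free levels}. The model of \citet{VanOirbeek2026} has
$\lambda_i=\mu_iU_i$, with $U_i$, $H$ and $G$ Gamma. In his notation
$A=\E Y^2/\bar Y$, $\kappa_c^{-1}=\Var(\varepsilon_{ij})$ and
$\kappa_r^{-1}=\Var(U_i)$.

\paragraph{Notation.} Choose two columns of unequal weight and relabel them
$1$ and $2$, so that $\rho=w_2/w_1<1$. Put $\rho_1=1$ and $\rho_2=\rho$.
Take $n$ rows in which both columns are observed, and drop the index $i$
for a row drawn uniformly from them. Its first cell has intensity
$M=\lambda\varepsilon_1w_1$. Write
\[
v=\E M,\qquad f(u)=\E e^{-uM},\qquad \ell=-\log f,\qquad
\psi(s)=1-\E e^{-sY}.
\]
Conditioning on the intensity gives
\begin{equation}\label{eq:transforms}
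\phi_j(s):=\E e^{-sX_j}=f(\rho_j\psi(s)),\quad
m_j:=\E X_j=\rho_jv\bar Y,\quad
p:=P(X_2=0)=f(\rho).
\end{equation}
Statements at level \lvl{P} concern the law of this randomly drawn row. We
write $G(t)$ for $G([0,t])$, and likewise for other measures.

\paragraph{Scope.} An empty cell is one in which no claim was paid.
Recoveries and calendar-year effects lie outside the model.

\section{Population Identification}\label{sec:population}

\subsection{Two development years}

\begin{lemma}[Inversion \lvl{P}]\label{lem:inversion}
Let two laws have transforms of the form \eqref{eq:transforms}, with
$0<\rho<1$ and $0<v\bar Y<\infty$. Then $K=vf^{-1}$ on $(f(1),1]$ and
\eqref{eq:inversion} holds. The two laws determine $\rho$, $G$ and the law
of $M$.
\end{lemma}

\begin{proof}
First, $\rho=m_2/m_1$. The function $\psi$ maps $[0,\infty)$ increasingly
onto $[0,1)$, and $f$ is strictly decreasing. Hence $T$ is defined on
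$(f(1),1]$, and $T^k(f(u))=f(\rho^ku)$ for $0\le u<1$. Since
$1-f(u)\sim vu$ as $u\downarrow0$, we obtain $K(f(u))=vu$. The choices
$u=\rho$ and $u=\rho\psi(s)$ give \eqref{eq:inversion}, which determines
$G$. Then $f=\phi_1\circ\psi^{-1}$ is known on $[0,1)$, and by analyticity
it determines the law of $M$.
\end{proof}

\begin{theorem}[Identification from two columns \lvl{P}]\label{thm:two}
Under Definition~\ref{def:model} with $w_1>w_2$, the law of $(X_1,X_2)$
determines $G$, $H$ and the law of $\lambda w_1$. Together with the means
of the other columns, it determines the joint law of all amounts, counts
and individual claims of the row. In particular, it determines the
conditional law of the row's reserve given its observed cells.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:inversion} gives $\rho$ and $\psi$. With $\xi=\lambda w_1$,
\[
\E e^{-s_1X_1-s_2X_2}
=\E\exp\{-\psi(s_1)\xi\varepsilon_1-\rho\psi(s_2)\xi\varepsilon_2\}.
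\]
The Laplace transform of $(\xi\varepsilon_1,\xi\varepsilon_2)$ is thus
known on an open set, and so is the law of this pair. For
$z_1,z_2\in[0,\frac12]$ we therefore know the finite positive number
$\E\xi^{z_1+z_2}\E\varepsilon^{z_1}\E\varepsilon^{z_2}$.

Take two hierarchies with the same law of $(X_1,X_2)$. Let $\alpha(z)$ and
$\beta(z)$ be the differences between their values of $\log\E\xi^z$ and
$\log\E\varepsilon^z$. Then $\alpha(z_1+z_2)+\beta(z_1)+\beta(z_2)=0$.
Setting $z_2=0$ gives $\alpha=-\beta$ on $[0,\frac12]$. So $\beta$ is
continuous and additive there, hence linear. A moment generating function
on an interval determines a law, so the two shock laws differ by a scale
factor. Both have mean one, and they coincide. Then $\alpha=0$ on
$[0,\frac12]$, and the laws of $\xi$ coincide as well. The weights are
proportional to the column means, which fixes the remaining parameters.
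\end{proof}

\subsection{Severities that change with development}

Theorem~\ref{thm:two} compares two columns with a common severity law.
Without a common law, the comparison can instead be made between accident
years of different level, although the levels are unobserved.

We use Hardy's criterion \citep[see][]{Lin2017}: a finite measure $\nu$ on
$[0,\infty)$ with $\int e^{c\sqrt x}\,\nu(dx)<\infty$ for some $c>0$ is the
only measure on $[0,\infty)$ with its moments.

\begin{theorem}[Identification by heterogeneity \lvl{P}]\label{thm:three}
Let each of three columns have its own severity law $G_j$, mean-one shock
law $H_j$ and weight $w_j>0$, and normalise by $\E\lambda=1$ in place of
$\sum_jw_j=1$. Suppose that $X_1,X_2,X_3$ have moments of all orders, that
$\lambda$ is not constant, and that $\E e^{c\sqrt\lambda}<\infty$ for some
$c>0$. Then the law of $(X_1,X_2,X_3)$ determines the law $\Lambda$ of
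$\lambda$ and every $w_j$, $G_j$ and $H_j$.
\end{theorem}

\begin{proof}
Let primes denote a second hierarchy with the same observable law. In
either hierarchy $\E X_j^k$ is at least
$(w_j\bar Y_j)^k\E\lambda^k\E\varepsilon_j^k$ and at least
$P(N_j\ge1)\E Y_j^k$, so all components have all moments. By the moment
formula for compound Poisson sums, $\E[X_j^k\mid\lambda]$ is a polynomial
in $\lambda$ of degree exactly $k$. Thus $q\mapsto\E[q(X_j)\mid\lambda]$
is a bijection of the polynomials, and so is its primed version.

Choose polynomials $q_{jk}$ with $\E[q_{jk}(X_j)\mid\lambda]=\lambda^k$,
and put $h_k(\lambda)=\E'[q_{1k}(X_1)\mid\lambda]$. In both hierarchies
$X_3/\E X_3$ has conditional mean $\lambda$. Conditional independence in
the first hierarchy gives, for every polynomial $q$,
\[
\E\Bigl[\Bigl(q_{1,k+1}(X_1)-q_{1k}(X_1)\frac{X_3}{\E X_3}\Bigr)
q(X_2)\Bigr]=0.
\]
This is a statement about the observable law. In the second hierarchy it
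reads
\[
\int(h_{k+1}-\lambda h_k)\,\E'[q(X_2)\mid\lambda]\,d\Lambda'=0.
\]
Choose $q$ so that the second factor equals the first. It follows that
$h_{k+1}=\lambda h_k$, and hence that $h_k=\lambda^k$, $\Lambda'$-almost
everywhere. Taking expectations shows that $\Lambda'$ and $\Lambda$ have
the same moments, so $\Lambda'=\Lambda$.

By symmetry, $\E'[q_{2k}(X_2)\mid\lambda]=\lambda^k$ almost everywhere.
For $s\ge0$ and every $k$, therefore,
\[
\int\lambda^k\E[e^{-sX_1}\mid\lambda]\,d\Lambda
=\E[q_{2k}(X_2)e^{-sX_1}]
=\int\lambda^k\E'[e^{-sX_1}\mid\lambda]\,d\Lambda.
\]
Hardy's criterion applies to measures bounded by $\Lambda$. The two
conditional transforms thus agree almost everywhere and, by continuity in
$\lambda$, on the support of $\Lambda$. That support contains two points
$\lambda_a>\lambda_b>0$. The conditional laws of $X_1$ at these points
have the form \eqref{eq:transforms}, with $\rho=\lambda_b/\lambda_a$ and
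$M=\lambda_aw_1\varepsilon_1$. Lemma~\ref{lem:inversion} gives $G_1$ and
the law of $M$, hence $w_1$ and $H_1$. The other columns follow by
symmetry.
\end{proof}

\begin{remark}[What cannot be dropped]
Some contrast in weights or levels is necessary. With equal weights, a
constant level and a Gamma shock, the cells are i.i.d.\ compound negative
binomial. A negative binomial count is a Poisson number of logarithmic
clusters, so the same triangle arises with no shock and with the cluster
totals as claims.

Finite means are needed too. For $0<b<1$, $1-\psi^b$ is the transform of a
severity law, since $1-(1-z)^b$ is a probability generating function. Let
$S$ be positive stable, with $\E e^{-uS}=e^{-u^b}$. Intensity $M$ with
$\psi^b$ then gives the same cell law as intensity $M^{1/b}S$ with $\psi$.
\end{remark}

\section{What Can Be Recovered under Free Levels}\label{sec:free}

\subsection{The estimator}

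Let $F$ be the law of $X_2$ restricted to $(0,\infty)$, and put $Q=F/p$.
The transform of $Q$ is $\phi_2/p-1$, so \eqref{eq:inversion} suggests the
expansion
\begin{equation}\label{eq:series}
G=\sum_{k\ge1}\gamma_kQ^{*k},\qquad
\gamma(\zeta)=\sum_{k\ge1}\gamma_k\zeta^k
=1-\frac{K(p(1+\zeta))}{K(p)}.
\end{equation}
Step~5 below justifies it. The estimator replaces each ingredient by its
average over the $n$ rows.
\begin{enumerate}[label=\arabic*.,nosep]
\item Compute the column means $\hat m_j$, the ratio
  $\hat\rho=\hat m_2/\hat m_1$, the transforms
  $\hat\phi_j(s)=n^{-1}\sum_ie^{-sX_{ij}}$, and the empirical versions
  $\hat p$, $\hat F$ and $\hat Q=\hat F/\hat p$.
\item Define $\hat K$ near $\hat p$ by \eqref{eq:K}, with $\hat\rho$ and
  $\hat T=\hat\phi_2\circ\hat\phi_1^{-1}$.
\item Define $\hat\gamma_k$ and $\hat G$ by \eqref{eq:series}, with
  $\hat K$, $\hat p$ and $\hat Q$.
\end{enumerate}
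On a bounded interval the series for $\hat G$ has finitely many nonzero
terms. The mean count $\rho v$ is estimated by $\hat K(\hat p)$, and the
mean severity by $\hat m_2/\hat K(\hat p)$. If a step is undefined, the
estimates are set to zero. No level is fitted, and there is no tuning
parameter.

\subsection{The risk bound}

Fix $\rho\in(0,1)$ and a class $\mathcal G$ of severity laws with
\[
\sup_{G\in\mathcal G}\E Y^4<\infty,\qquad
\lim_{y\downarrow0}\sup_{G\in\mathcal G}G(y)=0.
\]
Any single law with a finite fourth moment forms such a class. Apart from
$p$, the intensities enter through one number $V\ge4$ such that
\begin{enumerate}[label=(V\arabic*),nosep]
\item $v\ge1/V$ and $\E M^4\le Vv^4$;
\item $\log(1+v)\le V$ and $\log(1/p)\le V$;
\item $u\ell'(u)\ge\min(uv,1)/V$ for $0<u\le\rho$.
\end{enumerate}
The left side of (V3) is the probability of one claim divided by that of
none, at intensity $uM$. The condition excludes intensities that fall into
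groups of very different magnitude. For constant $M$ the left side is
$uv$, and for Gamma $M$ of shape $\kappa$ it is $\kappa uv/(\kappa+uv)$.
In both cases (V3) holds uniformly in the volume.

\begin{lemma}[Local inverse]\label{lem:local}
Let $g$ be analytic on the disc $|z-z_0|<R$, with $|g'-d|\le d/2$ there for
some $d>0$. Then $|g(z)-g(z')|\ge d|z-z'|/2$ on the disc, and the image
contains the disc of radius $dR/2$ about $g(z_0)$. The inverse is
analytic. If $z_0$ is real and $g$ is real on the real axis, the inverse
is real on the real axis.
\end{lemma}

\begin{proof}
Integrating $g'-d$ along segments gives the inequality. If
$|y-g(z_0)|<dR/2$, then $z\mapsto z-(g(z)-y)/d$ is a contraction of a
slightly smaller closed disc, and its fixed point solves $g(z)=y$. An
injective analytic function has an analytic inverse. The last claim follows
from injectivity and conjugation.
\end{proof}

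\begin{theorem}[Blind decompounding \lvl{F, N}]\label{thm:upper}
There is a constant $C=C(\rho,\mathcal G)$ with the following property.
Let the hierarchy of Definition~\ref{def:model} satisfy (V1)--(V3), with
$G\in\mathcal G$, and let $s_0$ satisfy $\E e^{-s_0Y}\le V^{-C}$. Then,
for every $n$ and every $x>0$,
\begin{align}
\E\min\Bigl\{1,\Bigl|\frac{\hat K(\hat p)}{\E N_2}-1\Bigr|\Bigr\}
&\le\frac{V^C}{\sqrt{np}},\label{eq:countbound}\\
\E\min\Bigl\{1,\sup_{t\le x}|\hat G(t)-G(t)|\Bigr\}
&\le\frac{V^Ce^{2s_0x}}{\sqrt{np}}.\label{eq:sevbound}
\end{align}
\end{theorem}

Each iteration in \eqref{eq:K} commits a sampling error, and there are
infinitely many iterations. The errors can be summed because the sample
means that define $\hat\rho$ are also the slopes of the empirical
transforms at zero, so the leading errors cancel. The proof follows the
orbit in the coordinate $u=\psi(s)$, where the true map is multiplication
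by $\rho$. It does so on complex discs, which controls all the
coefficients in \eqref{eq:series} at once.

\begin{proof}
In this proof, $x\lesssim y$ and $x=O(y)$ mean $|x|\le V^{C'}y$, with $C'$
depending only on $\rho$ and $\mathcal G$. A \emph{small} number is
$V^{-C'}$ with such a $C'$ chosen large enough. We choose a small $r$
first, then a small $r_1$, and then a small threshold for the noise. Put
$\delta=(np)^{-1/2}$, and for $0<a\le\rho$ write
\[
\omega_a=\min(av,1),\qquad D_a(t)=\{u\in\mathbb C:|u-a|<ta\}.
\]

\emph{Step 1: the true transforms.} Let $s_a=\psi^{-1}(a)$. Uniformly over
$\mathcal G$, the number $s_\rho$ is bounded, $\psi'$ is bounded above and
away from zero on $[0,s_\rho]$, and $|\psi''|\le\E Y^2$ on the right
half-plane. So $s_a/a$ is bounded above and away from zero. Apply
Lemma~\ref{lem:local} on a disc about $s_a$ whose radius is a sufficiently
small constant times $s_a$. For small $r$, it continues $\psi^{-1}$ to an
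analytic function $s(u)$ on $D_a(4r)$, with
\begin{equation}\label{eq:s}
|s(u)-s_a|\le s_a/2,\qquad s(u)=u/\bar Y+O(a^2).
\end{equation}
These continuations agree on overlaps, because they agree on the real
axis.

By Jensen's inequality and (V2),
$f(a(1-t))\le f(a)^{1-t}\le e^{tV}f(a)$ for $0\le t\le1$. On $D_a(1/V)$
and for $k\le2$, we have $|f^{(k)}(u)|\le\E[M^ke^{-a(1-1/V)M}]$. We bound
this expectation in two ways. It is at most $\E M^k\,f(a(1-1/V))$, since
one factor increases in $M$ and the other decreases. It is also at most
$(2V/a)^kf(a(1-2/V))$, since $M^ke^{-aM/V}\le(2V/a)^k$. With (V1),
\begin{equation}\label{eq:f}
|f^{(k)}(u)|\lesssim(\omega_a/a)^kf(a),\qquad u\in D_a(1/V),\quad k\le2.
\end{equation}
For small $r$ this gives $|f(u)/f(a)-1|\le\frac12$ on $D_a(4r)$. So $\ell$
is analytic on that disc, and there
\begin{equation}\label{eq:ell}
|\ell'(u)|\lesssim\frac{\omega_a}{a},\qquad
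|\ell''(u)|\lesssim\frac{\omega_a^2}{a^2},\qquad
|\ell'(u)-\ell'(a)|\le\frac{\ell'(a)}4.
\end{equation}
The last bound follows for small $r$ from the second and from (V3), which
says that $\ell'(a)\ge\omega_a/(aV)$. We now fix $r$.

\emph{Step 2: the noise.} Put $\hat f_j(u)=\hat\phi_j(s(u))$, whose mean is
$f(\rho_ju)$, and put $e_j=\hat m_j/m_j-1$. By (V1),
$\E X_j^4\le\E Y^4\,\E N_j^4\lesssim v^4$. The rows are independent, so
$\|e_j\|_2\lesssim n^{-1/2}$. Define
\[
\Delta_j(u)=\hat f_j(u)-f(\rho_ju)-e_j\rho_juf'(\rho_ju).
\]
We claim that
\begin{equation}\label{eq:Delta}
\|\Delta_j(u)\|_2\lesssim\delta\,\omega_a^2f(\rho_ja),\qquad
u\in D_a(4r).
\end{equation}
Suppose first that $av\ge1$. Since $2\operatorname{Re}s(u)\ge s_a$ and
$f(\rho_ja)\ge p$, the variance of $\hat f_j(u)$ is at most
$f(\rho_ja)/n\le\delta^2f(\rho_ja)^2$. The term in $e_j$ is covered by
\eqref{eq:f}.

Suppose next that $av<1$, so that $f(\rho_ja)\ge e^{-1}$. With $s=s(u)$,
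the difference $\hat f_j(u)-f(\rho_ju)$ equals $-sm_je_j$ plus the centred
average of $e^{-sX_{ij}}-1+sX_{ij}$. These terms are bounded by
$|s|^2X_{ij}^2$, so their centred average has $L^2$ norm
$O(\omega_a^2n^{-1/2})$. By \eqref{eq:s} and (V1), both $sm_j$ and
$-\rho_juf'(\rho_ju)$ equal $\rho_jvu+O(\omega_a^2)$. The leading terms in
$e_j$ cancel, which proves \eqref{eq:Delta}.

Since $\Delta_j$ is analytic, the supremum of $|\Delta_j|^2$ over $D_a(3r)$
is at most $16$ times its average over $D_a(4r)$. So \eqref{eq:Delta} also
holds for the supremum of $|\Delta_j|$ over $D_a(3r)$. Let
$b_k=\rho(1+r)^{-k}$. For $b_{k+1}<a\le b_k$ we have
$D_a(2r)\subset D_{b_k}(3r)$, $\omega_a\ge\omega_{b_k}/2$ and
$f(\rho_ja)\ge f(\rho_jb_k)$. Moreover
$\sum_k\omega_{b_k}^{1/2}\lesssim1$ by (V2). Summing over this grid shows
that
\[
Z:=|e_1|+|e_2|+\Bigl|\frac{\hat p}{p}-1\Bigr|
+\max_{j}\sup_{0<a\le\rho}\sup_{u\in D_a(2r)}
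\frac{|\Delta_j(u)|}{\omega_a^{3/2}f(\rho_ja)}
\]
satisfies $\E Z\lesssim\delta$. From now on we work on the event that $Z$
is below a small threshold. By Markov's inequality its complement has
probability $O(\delta)$.

\emph{Step 3: one iteration.} On this event
$\hat\ell_j=-\log\hat f_j$ is analytic on $D_a(2r)$. Expanding the
logarithm gives
\begin{equation}\label{eq:ellhat}
\hat\ell_j(u)=\ell(\rho_ju)+e_j\rho_ju\,\ell'(\rho_ju)
+O(Z\omega_a^{3/2}).
\end{equation}
By Cauchy's estimate, $\hat\ell_1'-\ell'=O(Z\omega_a/a)$ on $D_a(r)$.
Hence
\begin{equation}\label{eq:derivative}
|\hat\ell_1'(u)-\ell'(a)|\le\ell'(a)/2,\qquad u\in D_a(r).
\end{equation}
Also $|\hat\rho-\rho|\le2Z$, so we may assume
$\rho/2\le\hat\rho\le(1+\rho)/2$. For $u\in D_a(r/2)$, \eqref{eq:ellhat}
and the bound on $\ell''$ give
\[
\hat\ell_1(\hat\rho u)-\hat\ell_2(u)
=\bigl\{\hat\rho(1+e_1)-\rho(1+e_2)\bigr\}u\,\ell'(\rho u)
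+O(Z\omega_a^{3/2}).
\]
The braces vanish exactly, by the definition of $\hat\rho$. Apply
Lemma~\ref{lem:local} to $\hat\ell_1$ on the disc of radius $r\hat\rho a/2$
about $\hat\rho u$, using \eqref{eq:derivative} and (V3) at $\hat\rho a$.
We obtain a point $\theta(u)$, unique in $D_{\hat\rho a}(r)$, such that
\begin{equation}\label{eq:theta}
\hat\ell_1(\theta(u))=\hat\ell_2(u),\qquad
\frac{\theta(u)}{\hat\rho u}=1+O(Z\omega_a^{1/2}).
\end{equation}
The map $\theta$ is analytic, and it is real on the real axis.

\emph{Step 4: the whole orbit.} Start at $u_0\in D_\rho(r/4)$, and put
$u_{k+1}=\theta(u_k)$ and $a_k=\rho\hat\rho^k$. By (V2),
$\sum_k\omega_{a_k}^{1/2}\lesssim1$. Induction with \eqref{eq:theta} shows
that $u_k=\hat\rho^ku_0(1+O(Z))$ uniformly in $k$, and hence that $u_k$
stays in $D_{a_k}(r/2)$. The product of the ratios in \eqref{eq:theta}
converges uniformly, so $u_k/\hat\rho^k$ tends to an analytic function of
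$u_0$.

For real $u_0$ we have
$\hat T(\hat f_1(u_k))=\hat f_2(u_k)=\hat f_1(u_{k+1})$. Since
$1-\hat f_1(u)\sim(1+e_1)vu$ as $u\downarrow0$, the limit defining $\hat K$
exists, and
\begin{equation}\label{eq:Khat}
\hat K(\hat f_1(u_0))=(1+e_1)\,v\lim_{k\to\infty}u_k/\hat\rho^k
=vu_0\,(1+O(Z)).
\end{equation}
This formula also continues $\hat K$ analytically to
$\hat f_1(D_\rho(r/4))$.

By (V1), $\omega_\rho\gtrsim1$. For a small $r_1$ and $|\zeta|\le r_1$,
Lemma~\ref{lem:local} therefore gives analytic solutions
$u(\zeta),\hat u(\zeta)\in D_\rho(r/4)$ of
\[
\ell(u)=-\log\{p(1+\zeta)\},\qquad
\hat\ell_1(\hat u)=-\log\{\hat p(1+\zeta)\}.
\]
By \eqref{eq:ellhat}, $\ell(\hat u)-\ell(u)=O(Z)$, so $\hat u-u=O(Z)$.
Thus \eqref{eq:Khat} yields
$\hat K(\hat p(1+\zeta))=vu(\zeta)(1+O(Z))$. At $\zeta=0$, where $u=\rho$,
this proves \eqref{eq:countbound}. By Lemma~\ref{lem:inversion},
$\gamma(\zeta)=1-u(\zeta)/\rho$. So $|\gamma|\le1$ and
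$\hat\gamma-\gamma=O(Z)$ on $|\zeta|\le r_1$, and Cauchy's estimate gives
\begin{equation}\label{eq:coefficients}
|\gamma_k|\le r_1^{-k},\qquad
|\hat\gamma_k-\gamma_k|\lesssim Zr_1^{-k},\qquad k\ge1.
\end{equation}

\emph{Step 5: from the series to the law.} By \eqref{eq:f} at $a=\rho$,
and for $C$ large enough in the condition on $s_0$,
\[
\int e^{-s_0y}Q(dy)=\frac{f(\rho\psi(s_0))}{f(\rho)}-1\le\frac{r_1}4.
\]
The series $\sum_k\gamma_kQ^{*k}$ therefore converges in total variation
with weight $e^{-s_0y}$. For $s\ge s_0$ its transform is
$\gamma(\phi_2(s)/p-1)=\E e^{-sY}$. This proves \eqref{eq:series}.

The variance of $\hat\phi_2(s_0)$ is at most $2p/n$. Outside a further
event of probability $O(\delta)$, we thus have
$\int e^{-s_0y}\hat Q(dy)\le r_1/2$. Any convolution of $k$ factors, each
equal to $Q$ or $\hat Q$, then gives $[0,x]$ mass at most
$e^{s_0x}(r_1/2)^k$. Write
\[
\hat G-G=\sum_{k\ge1}(\hat\gamma_k-\gamma_k)\hat Q^{*k}
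+\sum_{k\ge1}\gamma_k\sum_{l=0}^{k-1}
(\hat Q-Q)*\hat Q^{*l}*Q^{*(k-1-l)}.
\]
By \eqref{eq:coefficients},
\[
\sup_{t\le x}|\hat G(t)-G(t)|
\lesssim e^{s_0x}\Bigl(Z+\sup_{t\le x}|\hat Q(t)-Q(t)|\Bigr)
\lesssim e^{2s_0x}Z+\frac{e^{s_0x}}{p}\sup_{t\le x}|\hat F(t)-F(t)|.
\]
To bound the last supremum, symmetrise with independent random signs, order
the observations in $(0,x]$, and apply Doob's $L^2$ inequality to the
partial sums of the signs. This needs only independence of the rows, and
gives
\[
\E\sup_{t\le x}|\hat F(t)-F(t)|\le4\sqrt{F(x)/n}\le4e^{s_0x/2}\sqrt{p/n}.
\]
Taking expectations and adding the probabilities of the two excluded events
proves \eqref{eq:sevbound}.
\end{proof}

\subsection{Fixed claim volume}

\begin{corollary}[Recovery of all three layers \lvl{F}]\label{cor:fixed}
Fix $w_1>w_2$ and laws $G$ and $H$ with finite fourth moments. Let the
levels be any constants such that $n^{-1}\sum_i\lambda_i$ is bounded away
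from zero and $n^{-1}\sum_i\lambda_i^4$ is bounded. As $n\to\infty$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\sup_{t\le x}|\hat G(t)-G(t)|=O_P(n^{-1/2})$ for every $x$;
\item $\bar Y$, $A$, $\kappa_c^{-1}$ and each probability $P(N_2=k)$ can
  be estimated with error $O_P(n^{-1/2})$;
\item if the empirical law of the $\lambda_iw_1$ converges weakly to a law
  on $(0,\infty)$, then that law and $H$ can be estimated consistently in
  the weak topology.
\end{enumerate}
\end{corollary}

\begin{proof}
A fixed fraction of the levels lies in a fixed compact subset of
$(0,\infty)$. So $\ell'(u)\ge\E[Me^{-M}]$ is bounded away from zero for
$u\le1$. Also $v$ is bounded above and away from zero, and $p\ge e^{-v}$.
Hence $V$ and $s_0$ can be held fixed. Theorem~\ref{thm:upper} gives (i)
and the claim for $\bar Y$.

The generating function of $N_2$ near zero is $p(1+\gamma^{-1}(z))$. Each
of its coefficients is a polynomial in $p$, $1/\gamma_1$ and finitely many
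$\gamma_k$. Here $1/\gamma_1=\rho\ell'(\rho)$ is bounded, so
\eqref{eq:coefficients} gives the claim for $P(N_2=k)$. Next, with
$S_{jk}=\E X_jX_k$, conditioning on the level gives
\[
\frac{S_{11}}{m_1}=A+(1+\kappa_c^{-1})\frac{S_{12}}{m_2},\qquad
\frac{S_{22}}{m_2}=A+(1+\kappa_c^{-1})\frac{S_{12}}{m_1}.
\]
The determinant of this linear system is bounded away from zero, because
$S_{12}\ge m_1m_2$ and $\rho<1$. Solving it with sample moments completes
(ii).

For (iii), replace $\hat G$ by a distribution function that is nearest to
it, up to $1/n$, in a metric for locally uniform convergence. The second
moments of the shock and of $\xi=\lambda w_1$ are $1+\kappa_c^{-1}$ and
$S_{12}/(\rho\bar Y^2)$, and both are consistently estimated. Consider
pairs consisting of a law for $\xi$ and a mean-one shock law, with second
moments at most these estimates plus one. Choose a pair that minimises, up
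to $1/n$, the Prokhorov distance between the empirical law of $(X_1,X_2)$
and the model law with $\hat\rho$ and the estimated severity.

The true pair is admissible with probability tending to one, so the
minimum tends to zero in probability. Pass to a subsequence on which all
these convergences are almost sure. The fitted pairs are tight, and the
fitted shocks are uniformly integrable. Every limit pair therefore has a
mean-one shock and reproduces the limiting law of $(X_1,X_2)$ with the
true $G$ and $\rho$. It then reproduces the law of
$(\xi\varepsilon_1,\xi\varepsilon_2)$, so it has no mass at zero. By the
proof of Theorem~\ref{thm:two}, it is the true pair.
\end{proof}

\section{Precision at Growing Claim Volume}\label{sec:precision}

\subsection{The boundary}

The quantity $np$ in Theorem~\ref{thm:upper} is the expected number of
empty cells in the lighter column. The next result shows that every
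procedure is limited by the number of empty cells. It holds even for a
limited expected value $\E\min(Y,d)$, which is a smoother target than the
distribution function. The reason is that a single claim with a smooth law
masks the fine structure of all the other claims in its cell, and cells
without such a claim are about as rare as empty ones.

\begin{theorem}[The empty-cell boundary \lvl{N}]\label{thm:lower}
Take any set of $\mathsf m$ observed cells, with any levels, weights and
shock law. Let $\mathsf N$ be the expected number of claims in these cells,
$E_0$ the expected number of empty ones, and
$L=\log(e+\mathsf m+\mathsf N)$. There are two severity laws $G_+$ and
$G_-$ on $[1,2]$ and a retention $d\in[1,2]$ such that every estimator
$\hat\vartheta$ satisfies
\[
\max_{\pm}P_{G_\pm}\Bigl(\bigl|\hat\vartheta-\E_{G_\pm}\min(Y,d)\bigr|
\ge\frac{c}{L^3\sqrt{1+E_0}}\Bigr)\ge\frac16,
\]
where $c>0$ is an absolute constant. The estimator may use the realised
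intensity of every cell as well as its amount.
\end{theorem}

\begin{proof}
We use the two-point method with matched moments
\citep[Chapter~2]{Tsybakov2009}. Put
\[
k=\lceil\log_2(16+16\mathsf N)\rceil,\qquad \tau=\frac1{2k},\qquad
\eta=\frac1{2L},\qquad t=\frac{1}{5\sqrt{1+E_0}}.
\]
Let $\mathsf U$ be uniform on $[0,1/k]$, let $\delta_y$ be the point mass
at $y$, and define
\[
g=\delta_1*\mathsf U^{*k},\qquad
b=\delta_1*\Bigl(\frac{\delta_0+\delta_\tau}2\Bigr)^{*k},\qquad
h=\delta_1*\Bigl(\frac{\delta_0-\delta_\tau}2\Bigr)^{*k}.
\]
Since $|h|=b$, the measures $G_\pm=(1-\eta)g+\eta(b\pm th)$ are probability
laws on $[1,2]$. The signed measure $\mathsf U*(\delta_0-\delta_\tau)/2$
has $L^1$ norm $k\tau=\frac12$. Hence
\begin{equation}\label{eq:mask}
\|g*h\|_1\le2^{-k}.
\end{equation}

Call a claim smooth if it is drawn from $g$, and rough otherwise. In a cell
of intensity $y$ their numbers are independent Poisson variables, with
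means $(1-\eta)y$ and $\eta y$. Reveal to the estimator whether each cell
has a smooth claim. We bound the squared Hellinger distance
$\int(\sqrt{dP_+}-\sqrt{dP_-})^2$ for one cell, treating the two cases
separately.

Suppose that a smooth claim is present, together with $R$ rough claims.
Replacing the rough claims one at a time and using \eqref{eq:mask} shows
that the two laws of the amount are within $2R\,2^{-k}$ in $L^1$. This case
contributes at most $2y\,2^{-k}$.

No smooth claim is present with probability $e^{-(1-\eta)y}$. The amount is
then a function of independent Poisson counts at the atoms of $b$. Their
means are $\eta yb_l(1+t)$ under one law and $\eta yb_l(1-t)$ under the
other, where $b_l$ is the mass of the atom. The squared Hellinger distance
between Poisson laws of means $\alpha$ and $\beta$ is at most
$(\sqrt\alpha-\sqrt\beta)^2$. This case therefore contributes at most
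\[
2\eta yt^2e^{-(1-\eta)y}\le2t^2e^{-(1-2\eta)y}.
\]

The cells are independent given their intensities, whose law does not
depend on $G$. We may thus sum these bounds over the cells and average over
the intensities. By Jensen's inequality,
\[
\sum_{\text{cells}}\E e^{-(1-2\eta)y}
\le\mathsf m\,(E_0/\mathsf m)^{1-2\eta}\le e\,(1+E_0).
\]
The squared Hellinger distance for all the data is at most
$2e/25+1/8<4/9$. The total variation distance is then below $2/3$, and
every test between $G_+$ and $G_-$ has an error probability of at least
$1/6$.

It remains to separate the targets. The central atom of $h$ has absolute
mass at least $1/(k+1)$. At that atom, the function
$d\mapsto\int\min(y,d)\,h(dy)$ has a second difference, with step $\tau$,
of absolute value at least $\tau/(k+1)$. At one of the three points
involved, all of which lie in $[1,2]$, the function has absolute value at
least $\tau/(4k+4)$. Since $G_+-G_-=2\eta th$, the two limited expected
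values at that point differ by at least $\eta t/(4k(k+1))$. An estimator
with error below half of this difference would identify the law. As $k$ is
at most a constant times $L$, the theorem follows.
\end{proof}

\subsection{The minimax rate}

\begin{corollary}[Effective sample size \lvl{N}]\label{cor:minimax}
Fix $J$ and weights that are not all equal, and let $I\to\infty$. Apply the
estimator to the lightest column and a heavier one, on the $n=I-J+1$
complete rows. Suppose that (V1)--(V3) hold with $V$ at most a power of
$\log I$, and that $\mathsf N$ is at most a power of $I$. Fix $x\ge2$ and
$B\ge16$, and let $\mathcal G$ be the class of laws on $[1,\infty)$ with
$\E Y^4\le B$. For the loss in \eqref{eq:sevbound}, both the worst-case
risk of $\hat G$ over $\mathcal G$ and the minimax risk with all
intensities revealed are
\[
(1+E_0)^{-1/2}\quad\text{up to powers of }\log I.
\]
In particular, for fixed $\beta>0$ and no cell shock, the minimax risk is
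\begin{enumerate}[label=(\roman*),nosep]
\item $I^{-(1-\beta)_+/2+o(1)}$ if the levels are equal and a cell of the
  lightest column has $\beta\log I$ expected claims;
\item $I^{-(1-\beta\kappa_r)_+/2+o(1)}$ if the levels are i.i.d.\ Gamma of
  fixed shape $\kappa_r$ and such a cell has $I^\beta$ expected claims.
\end{enumerate}
\end{corollary}

\begin{proof}
On $\mathcal G$ we have $\E e^{-sY}\le e^{-s}$, so Theorem~\ref{thm:upper}
applies with $s_0=C\log V$. It bounds the risk by a power of $V$ times
$\min\{1,(np)^{-1/2}\}$. In each row the lightest cell is the most likely
to be empty, and the incomplete rows contain at most $J^2$ cells. Hence
$np\le E_0\le Jnp+J^2$, which gives the upper bound.

For $d\in[1,2]$ we have $\E\min(Y,d)=1+\int_1^d(1-G(y))\,dy$. An estimator
of $G$ thus yields an estimator of this quantity with no larger error, and
Theorem~\ref{thm:lower} gives the lower bound. In (i), $p=I^{-\beta}$. In
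(ii), $p=(1+I^\beta/\kappa_r)^{-\kappa_r}$. In both cases (V1)--(V3) hold
with $V$ a constant times $\log I$.
\end{proof}

\subsection{The information map}

Table~\ref{tab:map} summarises the results.

\begin{table}[!htbp]
\centering
\caption{What two columns of unequal weight supply when no law is
parametric. The column \lvl{F} refers to the fixed-volume setting of
Corollary~\ref{cor:fixed}.}
\label{tab:map}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Quantity & \lvl{P} & \lvl{F} & \lvl{N}, up to logarithms\\
\midrule
Severity law on bounded intervals & yes & $n^{-1/2}$
  & $(1+E_0)^{-1/2}$, optimal\\
Mean count (relative error) & yes & $n^{-1/2}$ & at most $(np)^{-1/2}$\\
Count probabilities, $A$, $\kappa_c^{-1}$ & yes & $n^{-1/2}$
  & not determined\\
Shock law, law of realised levels & yes & consistent & not determined\\
Split of $\lambda_i$ into free $\mu_i$ and $U_i$ & no & no
  & not applicable\\
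\bottomrule
\end{tabular}
\end{table}

\section{Implications for Macro-Level Reserving}\label{sec:implications}

\paragraph{What free levels absorb.} The data depend on $\mu_i$ and $U_i$
only through their product. That factorisation is what free levels remove,
and the profile-likelihood theorem of \citet{VanOirbeek2026} stands. The
severity law, the shock law and the distribution of the realised levels all
survive. In particular, the deflation of $A$ and the loss of $\kappa_c$ in
his two-stage fit are properties of that fit
(Corollary~\ref{cor:fixed}(ii)).

\paragraph{What a gross triangle says about claims.} If the expected
outstanding amount is $S$, the expected number of outstanding claims is
$S/\bar Y$. The expected reserve under a per-claim retention $d$ is
$S\,\E\min(Y,d)/\bar Y$. At fixed volume, both conversion factors can be
estimated at the parametric rate from gross paid amounts alone.

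\paragraph{What richer data add.} Individual records raise the effective
sample size for the severity law from the number of empty cells to the
number of claims. The gap is large on an annual triangle. At the
$10\times10$ calibration of \citet{VanOirbeek2026}, without heterogeneity,
about nine cells are expected to be empty, against about three hundred
observed claims. The positive results are therefore aimed at finely
divided data, with rows for short accident periods or small segments.

\paragraph{What remains open.} The rates require a common severity law in
the two columns; no rate is proved in the setting of
Theorem~\ref{thm:three}. The powers of the logarithm in the upper and lower
bounds do not match, and the constants are not explicit. We have not
studied the estimator numerically.

\section{Conclusion}

Within the compound hierarchy, paid amounts separate frequency, severity,
cell shocks and realised row levels without parametric assumptions. A
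contrast between two development years is enough. Under moment conditions,
a contrast between accident years can take its place.

The limit lies in precision. The severity law is learned at the inverse
square root of the number of empty cells, and under the conditions of
Corollary~\ref{cor:minimax}, ignorance of the levels and of both mixing
laws costs at most logarithmic factors. Row heterogeneity makes empty cells
more frequent, and so makes the individual claims easier to recover.

\end{document}
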